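# A Trace Inequality Suffices to Analyze Alternating Minimization for Complete Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Zhang, Fattahi and Zhang proved that alternating between hard thresholding and polar decomposition recovers an orthogonal dictionary at a linear rate, from a linear number of samples and at a linear sparsity level. Their proof rests on exact support recovery and on a Taylor expansion of the polar factor imported from earlier work. We give a short proof that needs neither. It uses a one-line trace identity and the standard concentration bound for sample covariance matrices. It also improves the rate and removes the upper bound on the sample size. The same estimates handle the mini-batch and online algorithms for complete dictionaries, with sample size and statistical error independent of the condition number $\kappa$. For these two algorithms we recover the originally stated bounds after $9\log\kappa$ iterations, and we show that those bounds can fail at the first iteration.

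## 1 Introduction

In dictionary learning one observes signals, stored as the columns of $Y\in\mathbb R^{n\times p}$, and looks for a factorization $Y=DX$ in which the code $X$ is sparse. The dictionary $D$ is *complete* if it is square and invertible. Whitening the data makes a complete dictionary nearly orthogonal, so the central problem is

$$
\min_{X,\;D\in\mathbb O(n)}\ \|Y-DX\|_F^2+\zeta^2\|X\|_0. \tag{ODL}
$$

Minimizing over the two variables in turn gives the iteration

$$
X^{(t)}=\mathrm{HT}_\zeta\big(D^{(t)\top}Y\big),\qquad D^{(t+1)}=\mathrm{Polar}\big(YX^{(t)\top}\big). \tag{1}
$$

Here $\mathrm{HT}_\zeta$ erases the entries of modulus less than $\zeta$, and $\mathrm{Polar}$ returns the orthogonal factor of the polar decomposition.

The main theorem of Liang, Zhang, Fattahi and Zhang [1, Theorem 1] says that, for a random sparse code, (1) converges linearly to the ground truth from any nearby starting point. The purpose of this paper is to give a simpler proof of that theorem.

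### 1.1 Summary of results

Earlier proofs compute the new dictionary $Q$ to first order and then bound a remainder. We use only the fact that $Q$ is optimal. Take the true dictionary to be $I$, scale the true code so that $X^*X^{*\top}\approx I$, and let $E$ be the error of the current code. Optimality gives

$$
0.98\,\|Q-I\|_F^2\le\big\langle (Q-I)^\top X^*,\,E\big\rangle .
$$

Apart from unusually long columns, $E$ lives on the support of $X^*$, which is a fraction $\theta$ of all positions. Since $Q$ is orthogonal, the diagonal of $Q-I$ is negligible, and so these positions carry only about a fraction $\theta$ of the squared norm of $(Q-I)^\top X^*$. The Cauchy–Schwarz inequality then gives a contraction. Long columns are simply given a larger weight, so we never have to prove that the support is recovered.

This proves [1, Theorem 1] in a slightly stronger form (Theorem 1). Theorems 2 and 3 treat complete dictionaries by reusing the same one-step bounds. They correct [1, Theorems 2 and 3] in one respect and sharpen them in others.

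### 1.2 Related work

**Alternating minimization.** The closest earlier work is [1], together with the analysis of Ravishankar, Ma and Needell [2, 3] on which it builds. Those authors identified the source of the contraction: the code matrix has small norm after one deletes a row and keeps only the columns in that row's support. Our Lemma 2 is a weighted form of their observation. They exploit it through Taylor series for the matrix inverse and the matrix square root, and [1] imports the resulting estimate as its Lemma 5. The short version of this argument in [3] assumes that $X^*X^{*\top}=I$ exactly, which does not cover random codes. We know of no earlier proof that avoids the expansion.

A factor-two bound on the thresholding error without support recovery appears in [2, Lemma 1]. Ruetz and Schnass [4] also allow thresholding to fail on some signals, in their analysis of other alternating schemes.

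**Matrix perturbation.** Lemma 1 is an inner-product form of Li's perturbation bound for the polar factor [5]. It comes from the quadratic growth of the Procrustes objective (see [6, 7] for such estimates) by the familiar device of adding two optimality inequalities. We claim no novelty for the lemma. What matters here is to keep the inner product, because passing to norms discards the support of $E$. The log-determinant argument for Lemma 3 is the Gaussian case of the triangular-map proof of Talagrand's transport inequality [8].

**Global recovery.** Like [1], this paper is about local convergence. Other algorithms have guarantees without a good starting point, under different assumptions; see [9, 10].

### 1.3 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The trace inner product is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, the entrywise product is $A\circ B$, and the semidefinite order is $\preceq$. The orthogonal group is $\mathbb O(n)$, the standard basis is $e_1,\dots,e_n$, and $\sigma_n(A)$ is the least singular value of an $n\times n$ matrix $A$. The letters $c,C$ denote positive constants that depend only on the parameter $K$ of Assumption 1 and may change from line to line. Results of [1] are numbered as in its arXiv version.

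## 2 The Method

The model and the three algorithms are those studied in [1]. The threshold is always $\zeta=\Gamma/2$.

### 2.1 Orthogonal Dictionary Learning

**Assumption 1 (Random sparse code).** The entries of $X^*$ are independent copies of $B\xi$. Here $B$ is Bernoulli with parameter $\theta\in(0,1/2]$, and $\xi$ is independent of $B$ and satisfies

$$
\mathbb E\xi=0,\qquad \mathbb E\xi^2=\sigma^2,\qquad |\xi|\ge\Gamma>0,\qquad \|\xi\|_{\psi_2}\le K\sigma .
$$

Fix a small constant $c_0\le0.01$ and a large constant $C_0$, both depending only on $K$. They are chosen in the proof of Lemma 2. Set

$$
r=\frac{c_0\,\Gamma}{\sigma\sqrt{\max\{1,\theta n\}}}.
$$

Since $\Gamma\le\sigma$, we have $r\le 0.01$.

**Theorem 1.** *Let $Y=D^*X^*$, where $D^*\in\mathbb O(n)$ and $X^*$ satisfies Assumption 1, and let $p\ge C_0n/\theta^2$. With probability at least $1-e^{-n}$, the following holds. For every $D^{(0)}\in\mathbb R^{n\times n}$ with $\|D^{(0)}-D^*\|_F\le r$ and every $T\ge1$, the iterates (1) satisfy*

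$$
\|D^{(T)}-D^*\|_F\le0.76^T\|D^{(0)}-D^*\|_F,\qquad
\|X^{(T)}-X^*\|_F\le0.76^T\|X^{(0)}-X^*\|_F .
$$

The iteration commutes with signed permutations $\Pi$. On the same event, the conclusion therefore also holds around every equivalent ground truth $(D^*\Pi,\Pi^\top X^*)$. We compare the statement with [1, Theorem 1].

**Sparsity and sample size.** The range of $\theta$ and the requirement $p\gtrsim n/\theta^2$ are the same. The hypothesis that $p$ is polynomial in $n$ is dropped, the rate $0.9$ becomes $0.76$, and the failure probability $n^{-\omega(1)}$ becomes $e^{-n}$.

**Initialization.** As in [1], $D^{(0)}$ need not be orthogonal, and $\Gamma$ is regarded as a constant. The radius has the same order $1/(\sigma\sqrt{\theta n})$ whenever $\theta n\ge1$, that is, whenever a signal uses at least one atom on average. As $\theta n\to0$, some cap on the radius is unavoidable, because negating a column of $D^*$ gives a fixed point at distance $2$.

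### 2.2 Mini-batch Complete Dictionary Learning

Now let $Y=A^*X^*$, where $A^*$ is invertible, $\|A^*\|_2=1$ and $\kappa=\|(A^*)^{-1}\|_2$. The *preconditioner* built from a matrix $\bar Y$ of $N$ signals is the upper triangular matrix $P$ with positive diagonal such that

$$
P^\top P=\Big(\frac{1}{N\theta\sigma^2}\bar Y\bar Y^\top\Big)^{-1}.
$$

Given preconditioners $P^{(t)}$ and batches $Y^{(t)}$ of $m$ signals, start from $D^{(0)}=P^{(0)}A^{(0)}$. At step $t$, apply (1) with $P^{(t)}Y^{(t)}$ in place of $Y$. After $T$ steps, return $A^{(T)}=(P^{(T-1)})^{-1}D^{(T)}$.

In the mini-batch algorithm, every $P^{(t)}$ is built from all $p$ signals. Each batch consists of $m$ distinct columns of $Y$, whose indices are chosen independently of the data.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $m\ge C_0n/\theta^2$, $p\ge Cn^2/(\theta r)^2$ and $\|A^{(0)}-A^*\|_F\le r/(4\kappa)$. For each $T\ge1$, with probability at least $1-2Te^{-n}$, the mini-batch algorithm satisfies*

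$$
\|A^{(T)}-A^*\|_F\le \kappa\,0.8^T\|A^{(0)}-A^*\|_F+\frac{Cn}{\theta\sqrt p}.
$$

For $\theta n\ge1$ and constant $\sigma,\Gamma$, the condition on $p$ reads $p\gtrsim n^3/\theta$. By comparison, [1, Theorem 2] assumes $p\gtrsim\kappa^{12}n^3\log^2m/\theta$, and its last term has an extra factor $\kappa^6$.

The first term in [1] has coefficient $0.9^T$ in place of $\kappa\,0.8^T$. Our bound implies that one as soon as $T\ge9\log\kappa$. It cannot be proved for all $T$: Appendix C gives a counterexample at $T=1$, where a factor of order $\kappa$ is necessary.

### 2.3 Online Dictionary Learning

In the online algorithm, one signal arrives at each step. The preconditioner $P^{(t)}$ is built from $p_1+t$ signals, and $Y^{(t)}$ holds the $m$ most recent ones.

**Theorem 3.** *Under the hypotheses of Theorem 2, with $p_1$ in place of $p$, the online algorithm satisfies*

$$
\|A^{(T)}-A^*\|_F\le \kappa\,0.8^T\|A^{(0)}-A^*\|_F+\frac{Cn}{\theta\sqrt{p_1+T}}
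$$

*with probability at least $1-2Te^{-n}$.*

The comparison with [1, Theorem 3] is the same as above.

## 3 Proofs

The three lemmas of this section are proved in Appendix B.

### 3.1 Proof of Theorem 1

Multiplying the data and all dictionaries on the left by $D^{*\top}$, we may assume that $D^*=I$ and $Y=X^*$. Multiplying $X^*$, $\sigma$ and $\Gamma$ by a common positive factor rescales all codes and changes neither $r$ nor the dictionaries. So we may also assume that $p\theta\sigma^2=1$.

Call a column $x$ of $X^*$ *long* if $r\|x\|_2\ge\Gamma/2$, and define weights

$$
W_{ij}=\begin{cases}2&\text{if column } j \text{ is long},\\ \mathbf 1\{X^*_{ij}\ne0\}&\text{otherwise.}\end{cases}
$$

**Lemma 1 (Monotonicity of the polar factor).** *Let $M,M'\in\mathbb R^{n\times n}$ have orthogonal polar factors $Q,Q'$. Then*

$$
\frac{\sigma_n(M)+\sigma_n(M')}{2}\,\|Q-Q'\|_F^2\le\langle Q-Q',\,M-M'\rangle .
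$$

**Lemma 2 (Weighted covariance bound).** *Let Assumption 1 hold, with $p\ge C_0n/\theta^2$ and $p\theta\sigma^2=1$. With probability at least $1-e^{-n}$, we have $\|X^*X^{*\top}-I\|_2\le0.01$ and*

$$
\|W\circ(\Delta^\top X^*)\|_F^2\le0.52\,\|\Delta\|_F^2+0.5\sum_i\Delta_{ii}^2\qquad\text{for all }\Delta\in\mathbb R^{n\times n}. \tag{2}
$$

We work on this event. Take any $D$ with $\|D-I\|_F\le r$, and write one step of (1) as

$$
E=\mathrm{HT}_{\Gamma/2}(D^\top X^*)-X^*,\qquad M=X^*(X^*+E)^\top,\qquad Q=\mathrm{Polar}(M).
$$

**The code update.** The $(i,j)$ entry of $D^\top X^*$ is $X^*_{ij}+\delta$, where $\delta=((D-I)^\top X^*)_{ij}$. We claim that $|E_{ij}|\le W_{ij}|\delta|$.

- If column $j$ is not long, then $|\delta|<\Gamma/2$. The entry survives exactly when $X^*_{ij}\neq0$, so $E_{ij}=W_{ij}\delta$.
- If column $j$ is long, then $E_{ij}\in\{0,\delta\}$ unless $X^*_{ij}\ne0$ and the entry is erased. In that case $|X^*_{ij}+\delta|<\Gamma/2\le|X^*_{ij}|/2$, so $|E_{ij}|=|X^*_{ij}|\le2|\delta|$.

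The claim and (2) give

$$
\|E\|_F\le1.01\,\|D-I\|_F . \tag{3}
$$

In particular $\|E\|_F\le0.0101$, and therefore

$$
\|M-I\|_2\le 0.01+\|X^*\|_2\|E\|_F\le0.03. \tag{4}
$$

**The dictionary update.** Put $q=\|Q-I\|_F$. Apply Lemma 1 with $M'=X^*X^{*\top}$, whose polar factor is $I$. Since $W_{ij}\ge1$ wherever $E_{ij}\ne0$, the Cauchy–Schwarz inequality gives

$$
0.98\,q^2\le\langle Q-I,X^*E^\top\rangle=\langle(Q-I)^\top X^*,E\rangle\le\big\|W\circ((Q-I)^\top X^*)\big\|_F\,\|E\|_F .
$$

Because $Q$ is orthogonal, $\sum_i|Q_{ii}-1|=\operatorname{tr}(I-Q)=q^2/2$. By (2), the weighted norm on the right is therefore at most $0.73q+0.5q^2$. Hence $(0.98-0.5\|E\|_F)\,q\le0.73\|E\|_F$, which yields

$$
\|Q-I\|_F\le0.75\,\|E\|_F . \tag{5}
$$

Since $0.75\cdot1.01<0.76$, the bounds (3) and (5) keep every iterate within distance $r$ of $I$, so they apply at every step. Applying (3) and then (5) contracts the dictionary error by a factor $0.76$. Applying (5) and then (3) does the same for the code error. $\square$

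### 3.2 Proof of Theorem 3

Let $P_*$ be upper triangular with positive diagonal and $P_*^\top P_*=(A^*A^{*\top})^{-1}$. Then $D^*=P_*A^*$ is orthogonal, $\|P_*\|_2=\kappa$ and $\|P_*^{-1}\|_2=1$. We measure the error of a preconditioner relative to $P_*$, which eliminates the condition number.

**Lemma 3 (Relative preconditioner error).** *If $P$ is built from $N\ge Cn/\theta^2$ signals, then $\|PP_*^{-1}-I\|_F\le Cn/(\theta\sqrt N)$ with probability at least $1-e^{-2n}$.*

Rescale so that $m\theta\sigma^2=1$; this does not change the preconditioners. Set

$$
R_t=P^{(t)}P_*^{-1},\qquad\eta_t=\|R_t-I\|_F,\qquad d_t=\|D^{(t)}-D^*\|_F .
$$

By a union bound, with probability at least $1-2Te^{-n}$ the following holds for all $t<T$. The true code $X^*_t$ of the $t$-th batch satisfies the conclusions of Lemma 2, and

$$
\eta_t\le\frac{Cn}{\theta\sqrt{p_1+t}}\le\frac r{40}.
$$

No independence between different steps is needed.

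We show by induction that $d_t\le r/2$. The identity $D^{(0)}-D^*=R_0P_*(A^{(0)}-A^*)+(R_0-I)D^*$ gives

$$
d_0\le1.01\,\kappa\|A^{(0)}-A^*\|_F+\eta_0\le r/2 .
$$

Suppose that $d_t\le r/2$. The preconditioned batch is $R_tD^*X^*_t$. Thus $X^{(t)}$ is exactly the code that (1) computes from the clean data $D^*X_t^*$ and the dictionary $R_t^\top D^{(t)}$. This dictionary is within $d_t+2\eta_t\le r$ of $D^*$. By (3)–(5), the matrix $M=D^*X^*_tX^{(t)\top}$ has its singular values in $[0.97,1.03]$, and

$$
\|\mathrm{Polar}(M)-D^*\|_F\le0.76\,(d_t+2\eta_t).
$$

The actual update is $D^{(t+1)}=\mathrm{Polar}(R_tM)$. By Lemma 1 and Cauchy–Schwarz, its distance from $\mathrm{Polar}(M)$ is at most $2\|(R_t-I)M\|_F/\sigma_n(M)\le2.2\,\eta_t$. Therefore

$$
d_{t+1}\le0.76\,d_t+4\eta_t\le r/2, \tag{6}
$$

which completes the induction.

The output error $A^{(T)}-A^*=P_*^{-1}R_{T-1}^{-1}(D^{(T)}-R_{T-1}D^*)$ has Frobenius norm at most $1.01(d_T+\eta_{T-1})$. Unrolling (6) and using $1.01^2\cdot0.76<0.8$, we obtain

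$$
\|A^{(T)}-A^*\|_F\le\kappa\,0.8^T\|A^{(0)}-A^*\|_F+6\sum_{t=0}^{T-1}0.76^{\,T-1-t}\eta_t . \tag{7}
$$

Finally, $p_1+T\le(p_1+t)(1+T-t)$ and $\sum_{k\ge0}0.76^k\sqrt{k+2}<\infty$. So the sum in (7) is at most $Cn/(\theta\sqrt{p_1+T})$. $\square$

### 3.3 Proof of Theorem 2

Conditionally on the chosen indices, each batch consists of $m$ independent signals. The derivation of (7) therefore applies, now with $\eta_t=\eta_0\le Cn/(\theta\sqrt p)\le r/40$ for all $t$. Summing the geometric series gives the result. $\square$

## 4 Conclusion

The local linear convergence of alternating minimization for orthogonal dictionary learning follows from the monotonicity of the polar factor and one weighted covariance bound. The one-step estimates hold for non-orthogonal inputs, so the mini-batch and online algorithms need only an additional bound on the preconditioner. The condition number enters only when the initial error is converted to whitened coordinates. This agrees with the insensitivity to conditioning seen in the noiseless experiments of [1].

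## Appendix A. Preliminary

We use one standard concentration result. We recall its proof to make clear that the vectors need not be centered.

**Theorem 4 (Sample second moments; see [11, Sections 4.6–4.7]).** *Let $z_1,\dots,z_N$ be independent copies of a random vector $z\in\mathbb R^n$, with $N\ge n$. Suppose that $\|\langle z,v\rangle\|_{\psi_2}\le L$ for all unit vectors $v$. With probability at least $1-e^{-2n}$,*

$$
\Big\|\frac1N\sum_jz_jz_j^\top-\mathbb Ezz^\top\Big\|_2\le CL^2\sqrt{n/N}.
$$

*Proof.* The norm is at most twice the largest modulus of the quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^n$ points. At each point $v$, apply Bernstein's inequality to the sub-exponential variables $\langle z_j,v\rangle^2$. For $s\ge1$, a deviation of $sL^2\sqrt{n/N}$ has probability at most $2e^{-csn}$. Take $s$ to be a large constant and sum over the net. $\square$

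A column $x$ of $X^*$ has independent, centered, sub-Gaussian coordinates, so it satisfies the hypothesis with $L=C\sigma$ [11, Proposition 2.6.1]. The same is true of $wx$ for any weight $w=w(x)\in[0,2]$, because $|\langle wx,v\rangle|\le2|\langle x,v\rangle|$.

## Appendix B. Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Write $M=QH$, where $H$ is symmetric and $H\succeq\sigma_n(M)I$. Since $Q$ and $Q'$ are orthogonal,

$$
2\langle Q-Q',M\rangle=2\operatorname{tr}H-2\operatorname{tr}(Q'^\top QH)=\operatorname{tr}\big((Q-Q')H(Q-Q')^\top\big)\ge\sigma_n(M)\|Q-Q'\|_F^2 .
$$

Exchange the roles of $M$ and $M'$, and add the two inequalities. $\square$

### B.2 Proof of Lemma 2

Let $x^1,\dots,x^p$ be the columns of $X^*$, and put $G_i=\sum_jW_{ij}^2\,x^jx^{j\top}$. The left side of (2) equals $\sum_i(\Delta e_i)^\top G_i(\Delta e_i)$. So (2) follows if $G_i\preceq0.52\,I+0.5\,e_ie_i^\top$ for every $i$.

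For a column $x=x^j$, the definition of a long column gives $W_{ij}^2\le\mathbf 1\{x_i\neq0\}+16r^2\|x\|_2^2/\Gamma^2$. The coordinates of $x$ are independent and centered, so both expectations below are diagonal. Using $p\theta\sigma^2=1$, $\theta\le1/2$ and $\mathbb E\xi^4\le C\sigma^4$, we get

$$
\begin{aligned}
p\,\mathbb E\big[\mathbf 1\{x_i\ne0\}\,xx^\top\big]&=\theta I+(1-\theta)e_ie_i^\top\preceq0.5\,I+0.5\,e_ie_i^\top,\\
p\,\mathbb E\big[\|x\|_2^2\,xx^\top\big]&=\big(\mathbb E\xi^4/\sigma^2+(n-1)\theta\sigma^2\big)I\preceq C\sigma^2\max\{1,\theta n\}\,I .
\end{aligned}
$$

By the definition of $r$, it follows that $\mathbb EG_i\preceq(0.5+16Cc_0^2)I+0.5\,e_ie_i^\top$. Choose $c_0$ so that $16Cc_0^2\le0.01$. Note also that $\mathbb EX^*X^{*\top}=I$.

Now apply Theorem 4 to the $n+1$ matrices $X^*X^{*\top},G_1,\dots,G_n$. Outside an event of probability $(n+1)e^{-2n}\le e^{-n}$, each differs from its mean in spectral norm by at most

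$$
Cp\sigma^2\sqrt{n/p}=\frac C\theta\sqrt{n/p}.
$$

This is at most $0.01$ when $C_0$ is large enough. $\square$

### B.3 Proof of Lemma 3

Let $\bar X$ be the code of the $N$ signals. Put $\Sigma=\bar X\bar X^\top/(N\theta\sigma^2)$, and let $\lambda_1,\dots,\lambda_n$ be its eigenvalues. By Theorem 4, with probability at least $1-e^{-2n}$,

$$
\max_i|\lambda_i-1|\le\frac C\theta\sqrt{n/N}\le\frac12 .
$$

The matrix $R=PP_*^{-1}$ is triangular with positive diagonal, and $R^\top R=(D^*\Sigma D^{*\top})^{-1}$. Hence $\|R\|_F^2=\sum_i\lambda_i^{-1}$ and $2\sum_i\log R_{ii}=-\sum_i\log\lambda_i$. Using $\log u\le u-1$ twice,

$$
\|R-I\|_F^2=\sum_i(\lambda_i^{-1}-1)-2\sum_i(R_{ii}-1)\le\sum_i(\lambda_i^{-1}-1+\log\lambda_i)\le\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le\frac{Cn^2}{\theta^2N}.\qquad\square
$$

## Appendix C. The Condition Number at the First Iteration

This appendix is not used in the proofs above. It shows that the factor $\kappa$ in Theorems 2 and 3 cannot be removed.

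**Proposition 1.** *Let $\theta=1/4$, let $\xi$ be a uniform random sign, and fix $n\ge2$, $m\ge C_0n/\theta^2$, $\kappa\ge1$ and $0<\delta\le r/4$. Put*

$$
A^*=\operatorname{diag}(1,\kappa^{-1},1,\dots,1),\qquad A^{(0)}=A^*(I+\delta e_2e_1^\top).
$$

*As $p\to\infty$ (or $p_1\to\infty$ in the online case), with probability at least $1-2e^{-n}-o(1)$,*

$$
\|A^{(1)}-A^*\|_F\ge\frac{\delta}{12}=\frac\kappa{12}\,\|A^{(0)}-A^*\|_F .
$$

*Proof.* Here $P_*=(A^*)^{-1}$ and $D^*=I$. Rescale so that $m\theta\sigma^2=1$, and let $X^*$ be the code of the first batch. The quantity $g=\sum_j(X^*_{2j})^2\mathbf 1\{X^*_{1j}\ne0\}$ has mean $1/4$. Apply Theorem 4 as in Section B.2, with the weight $\mathbf 1\{x_1\ne0\}$. With probability at least $1-2e^{-n}$, we then have both $g\ge0.24$ and the conclusions of Lemma 2.

Suppose first that $P^{(0)}=P_*$. Then $D^{(0)\top}X^*$ is obtained from $X^*$ by adding $\delta$ times the second row to the first. All nonzero entries of $X^*$ have modulus $\Gamma$, so thresholding keeps exactly the support of $X^*$, and no entry lies at the threshold. Consequently $M=X^*X^{(0)\top}$ satisfies $M_{21}-M_{12}=\delta g$.

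Let $Q=\mathrm{Polar}(M)$. Since $Q^\top M$ is symmetric, $M-M^\top=(I-Q)^\top M-M^\top(I-Q)$. Together with (4), this gives

$$
\|Q-I\|_F\ge\frac{\sqrt2\,\delta g}{2\cdot1.03}\ge0.16\,\delta .
$$

By (3) and (5), $Q_{22}\ge0$. The second row of $Q-I$ therefore has squared norm

$$
2(1-Q_{22})\le2(1-Q_{22}^2)=2\sum_{i\ne2}Q_{i2}^2 .
$$

So the other rows carry at least a third of $\|Q-I\|_F^2$. Multiplication by $A^*$ leaves those rows unchanged, and thus

$$
\|A^{(1)}-A^*\|_F=\|A^*(Q-I)\|_F\ge0.16\,\delta/\sqrt3>\delta/12 .
$$

For each of the finitely many batches under consideration, $A^{(1)}$ is continuous in $P^{(0)}$ at $P_*$, because no entry lies at the threshold and $M$ is invertible. By the law of large numbers, $P^{(0)}\to P_*$ in probability. The claim follows. $\square$

For $\kappa\ge12$, this contradicts [1, Theorems 2 and 3] at $T=1$, since their additive error terms tend to zero as the sample size grows. The factor is lost at the end of the proof of [1, Theorem 3]. There $\|D^{(s)}-D^*\|_F$ is bounded by $\|A^{(s)}-A^*\|_F$ plus a preconditioner error, without the multiplier $\|P_*\|_2=\kappa$.
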